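# Species sampling models: a sharp threshold for counting species from noisy comparisons

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We study the estimation of the number of species $K$ when the sampled individuals carry no labels, and one observes only noisy evidence, for each pair, on whether the two belong to the same species. The comparisons are conditionally independent, with known distributions and a bounded log-likelihood ratio. The species have arbitrary unknown frequencies, each at least $1/k$. As $k\to\infty$, we find the limiting minimax error for $K/k$ at every sample size. Uniformly consistent estimation begins at the sample size $\tau k\log k$, where $\tau$ is explicit. This is strictly below the size needed to link individuals in a population of $k$ equally frequent species. With $d$ comparisons per pair, where $(\log k)^{1/2}\ll d\ll\log k/\log\log k$, the threshold is $o(k)$. The same threshold governs consistency of the posterior for $K$, on average over the prior.

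*Some key words*: Bayesian consistency; Minimax risk; Number of communities; Record linkage; Species sampling model.

## 1. INTRODUCTION

The subject of this paper is the number of species in a population whose members cannot be identified reliably. Our starting point is Bissiri et al. (2013), who prove that the posterior for the number of species is consistent in finite species sampling models. They close by observing that such models, unlike mixtures, make no use of the locations of the species. The data say only which individuals are alike. We ask what can be learned when that information is itself subject to error and the species are numerous.

Some restriction on rare species is unavoidable (Mao & Lindsay, 2007), and the usual one is that every frequency is at least $1/k$. With exact labels, the sample size needed for an error of a small fixed fraction of $k$ has order $k/\log k$ (Valiant & Valiant, 2011; Wu & Yang, 2019). The estimators that achieve this use the numbers of species seen once, twice, and so on. With noisy comparisons these numbers are unavailable. Johndrow et al. (2018) show, for mixture models, that resolving many small groups is often impossible, and their simulations suggest that the population size can sometimes be estimated nevertheless.

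For conditionally independent comparisons with known distributions, we determine the sample size at which the species can be counted, including its constant, and the limiting error below it. Counting turns out to be possible at sample sizes where only a vanishing fraction of the pairs of the same species can be linked.

## 2. THE MODEL

A population consists of $K$ species with relative frequencies $p_1,\ldots,p_K$. Let $\mathcal P_k$ be the class of populations with $\min_jp_j\ge1/k$, so that $K\le k$. The priors of Bissiri et al. (2013) have the form

$$K\sim\pi,\qquad p_j=V_j\Big/\sum_{l=1}^KV_l\quad(j=1,\ldots,K),\tag{1}$$

where the $V_j$ are positive, independent and identically distributed, and independent of $K$.

Draw $n$ individuals independently from the population. Their species induce a partition $\sigma$ of $\{1,\ldots,n\}$ into blocks, which is not observed. We also write $\sigma$ for the set of pairs lying in a common block, and call these the matching pairs.

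For each pair $e$ we observe $d$ comparisons $Y_{e,1},\ldots,Y_{e,d}$. Given $\sigma$, all comparisons are independent, with distribution $F_1$ if $e\in\sigma$ and $F_0$ otherwise. This is the comparison model of record linkage (Fellegi & Sunter, 1969; Sadinle, 2014), with identically distributed fields. Put

$$\ell=\log(\mathrm dF_1/\mathrm dF_0),\qquad\ell_e=\sum_{i=1}^d\ell(Y_{e,i}),\qquad D=\int\ell\,\mathrm dF_1 .$$

Under any prior, the posterior for $K$ is

$$\pi_n(l)\propto\pi(l)\sum_\sigma\mathbb P(\sigma\mid K=l)\exp\Big(\sum_{e\in\sigma}\ell_e\Big).$$

We measure the difficulty of the problem by the minimax risk

$$\mathcal R(n,k)=\inf_{\hat K}\sup_{\mathcal P_k}\mathbb E|\hat K-K|/k,$$

where $\hat K$ is a function of the comparisons and may depend on $k$, $F_0$ and $F_1$. The constant estimator $k/2$ shows that $\mathcal R(n,k)\le1/2$.

## 3. CONSISTENCY

Define an increasing function $\tau$ on $(0,\infty)$ by

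$$\rho=\frac{\phi+\sin\phi\cos\phi}{2\pi\cos^2\phi},\qquad\tau(\rho)=\frac{\phi^2}{\pi^2\cos^2\phi}\qquad(0<\phi<\pi/2).\tag{2}$$

Then $\tau(\rho)/\rho<2\phi/\pi<1$, and $\tau(\rho)\sim\rho^2$ as $\rho\to0$.

**THEOREM 1.** *Assume that:*

*a) $F_0\ne F_1$ are fixed, $F_1$ is absolutely continuous with respect to $F_0$, and $|\ell|\le b$ holds $F_1$-almost surely for some $b<\infty$;*

*b) $d=d_k\ge1$ satisfies $d=o(\log k/\log\log k)$.*

*Let $\rho=2/(dD)$ and $n_k=\tau(\rho)\,k\log k$. Then, as $k\to\infty$,*

$$\sup_{n\ge1}\left|\mathcal R(n,k)-\frac12\Big\{1-\Big(\frac n{n_k}\Big)^{1/2}\Big\}_+^2\right|\to0 .\tag{3}$$

*In particular, $\mathcal R(n,k)\to0$ if and only if $\liminf n/n_k\ge1$.*

Consider now a sequence of priors, indexed by $k$, that give $\mathcal P_k$ probability tending to one. Call the posterior *consistent on average* if $\pi_n\{l:|l-K|>\epsilon k\}\to0$ in probability for every $\epsilon>0$, when the population is drawn from the prior. This does not assert consistency at each population.

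**COROLLARY 1.** *Under the assumptions of Theorem 1, if $\liminf n/n_k\ge1$, the posterior is consistent on average for every such sequence of priors. If $\limsup n/n_k<1$, this fails for a sequence of equal mixtures of two priors of the form* (1).

Both results are proved in the Appendix, along the following lines. Species with more than about $\rho\log k$ sampled members can be found. The others reveal essentially only their total numbers of members and of matching pairs. At the threshold, a species of frequency $1/k$ has expected count $\tau(\rho)\log k$, so it is found only when its count is unusually large. The function $\tau$ measures how far one can extrapolate from these rare events. Beyond that range only two moments of the frequencies are available, and the limit in (3) is the error of the best linear approximation to $1/v$ on $[1,n_k/n]$.

Several tools come from earlier work. The duality between approximation and estimation follows Wu & Yang (2019) and Polyanskiy & Wu (2019). Truncated second moments are used as in Arias-Castro & Verzelen (2014), and their use against recovery follows Banks et al. (2016). The approximation problem is a relative of that for incomplete polynomials (Saff & Varga, 1978). Our estimator searches over subsets of the sample, and we make no claim about efficient computation.

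## 4. BLOCK MODELS

### 4·1. *Binary comparisons: definition and main properties*

Let $d=1$, and let $F_1$ and $F_0$ be Bernoulli distributions with parameters $p$ and $q$, where $0<q<p\le1$. The comparisons then form a stochastic block model with $K$ communities of unknown and unequal sizes, and

$$D=p\log(p/q)+(1-p)\log\{(1-p)/(1-q)\}.$$

Priors of the form (1) are used for this model by Geng et al. (2019). Jin et al. (2023) give optimal conditions for estimating a fixed number of communities, and the test of Lei (2016) allows that number to grow like a small power of $n$. For many communities of equal size, Chen & Xu (2016) find the conditions for exact recovery up to constants. Theorem 1 concerns approximate counting. It covers up to order $n/\log n$ communities of arbitrary sizes and gives the exact constant.

For example, if each comparison is wrong with probability $0{\cdot}1$, then $D=0{\cdot}8\log9$, $\rho\approx1{\cdot}14$ and $n_k\approx0{\cdot}58\,k\log k$.

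### 4·2. *Counting and linking*

We return to general comparisons. The threshold for linking individuals is different from $n_k$.

**PROPOSITION 1.** *Let the assumptions of Theorem 1 hold, let the population have $k$ equally frequent species, and fix $\epsilon\in(0,1)$.*

*a) If $k/\log k\le n\le(1-\epsilon)\rho k\log k$, any list of at most $k^{5/4}$ pairs computed from the data contains a fraction of the matching pairs that tends to zero in probability.*

*b) If $n=\lceil(1+\epsilon)\rho k\log k\rceil$, there is a list that, with probability tending to one, contains only matching pairs and a fraction $1-o(1)$ of them.*

The proof is in the Appendix. There are $k^{1+o(1)}$ matching pairs, so part a) allows a list far longer than the true one. The critical block size $\rho\log k$ agrees with that for a single hidden community (Hajek et al., 2017).

Since $\tau(\rho)<\rho$, counting always begins strictly before linking. In the example above it needs about half the sample. If $d\to\infty$ subject to assumption b), then

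$$n_k\sim\frac{4k\log k}{(dD)^2},$$

whereas linking requires $2k\log k/(dD)$ individuals, so the ratio is unbounded. If also $d\gg(\log k)^{1/2}$, the species can be counted from $o(k)$ individuals.

Rush et al. (2023) ask whether counting communities is easier than finding them. For low-degree polynomial algorithms, in the models they consider, it is not. The separation found here is statistical and concerns a large number of small communities.

## APPENDIX

Write $L=\log k$ and $m=\rho L$, so that $dm=2L/D$ and $m/\log L\to\infty$. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on $F_0$, $F_1$ and parameters declared fixed, but not on $k$, $d$ or the population. Thus $L^Ce^{-cm}\to0$. Inequalities are asserted for large $k$.

For fixed $\eta\in(0,1/4)$, put $r_\pm=\lceil(1\pm\eta)m\rceil$. Let $q_r(z)=e^{-z}z^r/r!$. We write $w=x+iy$ and note that

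$$|z|-\operatorname{Re}z=2Ly^2\qquad(z=Lw^2).\tag{A1}$$

The function $\tau(\rho)/\rho^2$ extends to a continuous positive function on $[0,\infty)$. Hence, uniformly for $\rho\le4/D$, we have $\tau(\rho)\asymp\rho^2$, and $\tau\{(1+t)\rho\}/\tau(\rho)\to1$ as $t\to0$.

The first lemma is the source of (2), and it is used for both bounds.

**LEMMA 1.** *Let $0<\rho\le4/D$ and $w_0=\tau(\rho)^{1/2}$. There are a subharmonic function $u$ on $\mathbb C$, continuous away from $0$, and a smooth function $\Gamma:\mathbb R\to(1/2,C]$ such that:*

*a) $u\le1/2+2y^2$, with equality when $|y|\ge\Gamma(x)$;*

*b) $u-2\rho\log|w|$ is harmonic on $\Omega=\{|y|<\Gamma(x)\}\setminus\{y=0,\ |x|\ge w_0\}$, and $u\ge0$ when $|x|\ge w_0$;*

*c) on the real axis, $u(x)=0$ for $|x|\ge w_0$, and $u(x)\le-c\rho(1-|x|/w_0)^2$ for $|x|<w_0$.*

*Proof.* With $\phi$ as in (2), put $A=2/\cos\phi$ and $B=2\tan\phi$, so that $A^2-B^2=4$. Let $f(t)=(A^2-t^2)^{1/2}/(4\pi)$ for $|t|<B$, and $f(t)=0$ otherwise. For $\operatorname{Im}\zeta<0$ define

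$$\Psi(\zeta)=\int\frac{f(t)}{\zeta-t}\,\mathrm dt,\qquad g(\zeta)=(A^2-\zeta^2)^{1/2},\quad\operatorname{Re}g>0 .$$

Direct integration gives $\int f=2\rho$ and $\Psi(A)=w_0$. The formula for the Cauchy transform of a semicircle gives

$$4\Psi(\zeta)=\zeta+ig(\zeta)-\frac1\pi\int_{B<|t|<A}\frac{(A^2-t^2)^{1/2}}{\zeta-t}\,\mathrm dt.\tag{A2}$$

Thus $4\operatorname{Im}\Psi<\operatorname{Re}g$. Also $0<\operatorname{Im}\Psi\le A/4$, since $\operatorname{Im}\Psi$ is the Poisson integral of $\pi f$.

Integration by parts gives $\zeta\Psi'(\zeta)=\int(\zeta-t)^{-1}t\,\mathrm df(t)$. This has negative imaginary part, because the measure $t\,\mathrm df(t)$ is negative. Integrating along segments in the variable $\log\zeta$ shows that $\Psi$ is injective.

On the boundary, $\Psi$ maps $(B,\infty)$ and $(-\infty,-B)$ monotonically onto the two real half-lines. It vanishes at infinity and has logarithmic singularities at $\pm B$. On $(-B,B)$, (A2) shows that $\operatorname{Re}\Psi$ increases from $-\infty$ to $\infty$ with positive derivative, while $\operatorname{Im}\Psi=g/4>1/2$. The image of this interval is therefore the graph of a smooth function $\Gamma$. It follows that $\Psi$ maps the lower half-plane onto $\Omega_+=\{0<y<\Gamma(x)\}$.

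Define a harmonic function $u$ on $\Omega_+$ by $u_y+iu_x=g\circ\Psi^{-1}$. It is even in $x$. The real points with $|x|>w_0$ correspond to $B<|\zeta|<A$, where $g$ is real. Hence $u$ is constant on these rays, and we take the constant to be zero. Since $u_y>0$, we have $u\ge0$ above the rays.

Put $v=1/2+2y^2-u$. Its gradient vanishes on the graph of $\Gamma$, where $g=4y$, so $v$ is constant there. To find the constant, take a small semicircle about $B$. Its image under $\Psi$ has bounded length and joins the ray $(w_0,\infty)$ to the graph. As the radius shrinks, $g\to2$ on the semicircle and the height of the upper endpoint tends to $1/2$. The value of $u$ at that endpoint therefore tends to $1$, so $v=0$ on the graph. Since $v_y=4\operatorname{Im}\Psi-\operatorname{Re}g<0$, we get $v\ge0$ in $\Omega_+$.

Set $u=1/2+2y^2$ above the graph, and extend $u$ to be even in $y$. The extension is continuously differentiable across the graph. It is harmonic across $\{y=0,\ 0<|x|<w_0\}$, where $g$ is imaginary. Across the two rays, $u_y$ has a nonnegative jump. Finally, $\Psi(\zeta)=2\rho/\zeta+O(|\zeta|^{-3})$ at infinity, so $u_x-iu_y=2\rho/w+O(|w|)$ near $0$. Green's formula now shows that $u$ is subharmonic, and a) and b) follow.

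If $0<x<w_0$, then $x=\Psi(\zeta)$ with $\zeta>A$, and $x/w_0\ge(A-B)/(\zeta-B)$. Hence

$$u_x=(\zeta^2-A^2)^{1/2}\ge\zeta-A\ge(A-B)(1-x/w_0).$$

Integration gives c), because $A-B\ge c$ and $w_0\asymp\rho$. □

From now on $\rho=2/(dD)$ and $\tau=\tau(\rho)$.

**LEMMA 2.** *For each fixed $\epsilon>0$ there are a fixed $\eta\in(0,1/4)$ and entire functions $S=S_k$, real on the real axis and vanishing at $0$ to order at least $r_+$, such that:*

*a) $|1-S(\theta)|\le1+o(1)$ uniformly for $\theta\ge0$;*

*b) $(1+\theta)^2|1-S(\theta)|\le e^{-cm}$ for $\theta\ge(1+\epsilon)\tau L$;*

*c) $(1+|z|)^2|1-S(z)|\le k^{1/2-c}e^{|z|-\operatorname{Re}z}$ for $z\in\mathbb C$.*

*Proof.* Take $u$ from Lemma 1 with parameter $\rho'=(1+3\eta)\rho$, and put $w_1=\tau(\rho')^{1/2}$. Choose $\eta$ so small that $(1+\eta)^2w_1^2\le(1+\epsilon)\tau$. The maximum principle in a strip gives $u\le5|y|/2$ for $|y|\le1$.

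We use the one-variable case of the theorem of Ohsawa & Takegoshi (1987). If $\varphi$ is subharmonic on $\mathbb C$ and $\varphi(w_1)=0$, there is an entire function $E$ with $E(w_1)=1$ and

$$\iint|E(w)|^2e^{-\varphi(w)}(1+|w-w_1|^2)^{-2}\,\mathrm dx\,\mathrm dy\le C,$$

where $C$ is absolute. Take $\varphi=(1-\eta)Lu$. Integrability at $0$ forces $E$ to vanish there to order greater than $(1-\eta)\rho'L-1\ge r_+$. The mean value inequality on discs of radius $1/L$ gives

$$|E(w)|^2\le CL^2(1+|w|)^4\exp\{(1-\eta)L(1/2+2y^2)+4|y|\}.$$

For $|y|\le1/L$ the same bound holds without the exponential factor.

Let $\operatorname{sinc}t=(\sin t)/t$, and for a small fixed $\xi>0$ put

$$P(w)=E(w)\overline{E(\bar w)}\,\big[\operatorname{sinc}\{\xi(w-w_1)/w_1\}\big]^{2\lceil m\rceil}.$$

This entire function is nonnegative on $\mathbb R$. We have $|\operatorname{sinc}t|\le e^{|\operatorname{Im}t|}\min(1,1/|t|)$, $m/w_1\le CL$ and $2|y|\le1/2+2y^2$. Hence, for $\xi$ small enough,

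$$|P(w)|\le CL^2(1+|w|)^{-6}\exp\{(1-\eta/2)L(1/2+2y^2)\},\tag{A3}$$

$$P(x)\le CL^2(1+|x|)^{-6}e^{-cm}\qquad(x\in\mathbb R,\ |x-w_1|\ge\eta w_1).\tag{A4}$$

Moreover $P(w_1)=1$, and $|P|\le CL^2$ within distance $1/L$ of $w_1$. Cauchy's estimate for $P'$ gives $\int_0^\infty P\ge cL^{-3}$. By (A4), the number $Z=\int_0^\infty\{P(t)-P(-t)\}\,\mathrm dt$ is at least $cL^{-3}$, and $\int_{-\infty}^0P=o(Z)$. Define

$$S(Lw^2)=Z^{-1}\int_0^w\{P(t)-P(-t)\}\,\mathrm dt .$$

The right-hand side is even in $w$, so $S$ is entire, and it has the required zero. For $x\ge0$, Cauchy's theorem expresses $1-S(Lw^2)$ as the same integral taken along the horizontal ray from $w$ to $+\infty$. Now a) follows from $P\ge0$, b) from (A4), and c) from (A1) and (A3). □

**LEMMA 3.** *Fix $\eta\in(0,1/4)$ and put $\lambda_1=\tau\{(1-2\eta)\rho\}L$. For each $\theta_0\in(0,(1-\eta)^2\lambda_1]$ there is a signed measure $\mu$ on $[\lambda_1,L^2]$, of total variation at most $e^{-cm}$, such that*

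$$\sum_{r\ge r_-}\Big|q_r(\theta_0)-\int q_r\,\mathrm d\mu\Big|\le k^{-(1+\eta)/2}.$$

*Proof.* For a finitely supported real sequence $a=(a_r)_{r\ge r_-}$, put $T_a=\sum a_rq_r$ and

$$\|a\|=\max\Big\{\sup_{\theta\ge\lambda_1}e^{-\theta/L}|T_a(\theta)|,\ k^{-(1+\eta)/2}\sup_r|a_r|\Big\}.$$

Suppose $\|a\|\le1$. By (A1), $|T_a(Lw^2)|\le\exp\{(1+\eta)L(1/2+2y^2)\}$. Take $u$ and $\Omega$ from Lemma 1 with parameter $(1-2\eta)\rho$, and consider

$$\log|e^{-w^2}T_a(Lw^2)|-(1+\eta)Lu(w).$$

This function is subharmonic on $\Omega$, including at $0$, because $r_-\ge(1+\eta)(1-2\eta)m$. It is bounded above on $\Omega$. It is at most $0$ on the two boundary rays and at most $C$ on the two boundary curves. By the Phragmén–Lindelöf principle it is at most $C$ on $\Omega$. Lemma 1c) then gives $|T_a(\theta_0)|\le e^{-cm}$.

By the Hahn–Banach and Riesz representation theorems, there are a signed measure $\nu$ on $[\lambda_1,\infty)$ and a sequence $(e_r)$ with $|\nu|(\mathbb R)+\sum|e_r|\le e^{-cm}$ and

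$$q_r(\theta_0)=\int q_r(\theta)e^{-\theta/L}\,\nu(\mathrm d\theta)+k^{-(1+\eta)/2}e_r\qquad(r\ge r_-).$$

Let $\mu$ be the restriction of $e^{-\theta/L}\nu$ to $[\lambda_1,L^2]$. The discarded part has total variation at most $e^{-cm}/k$. □

We next find the large blocks. Fix $\eta\in(0,1/4)$, and put $\delta=\eta/8$ and $t=(1-\delta)dD$. Call a set $I$ of individuals *cohesive* if, for every division of $I$ into two nonempty parts, the average of $\ell_e$ over the pairs joining the parts is at least $t$. Repeatedly remove a largest cohesive set from the sample, as long as its size is at least $r_+$. Call the removed sets *groups*. For a block $j$, let $R_j$ be the size of its largest cohesive subset.

**LEMMA 4.** *There are $c>0$ and a fixed integer $h$ such that, uniformly over partitions with at most $k$ blocks and at most $kL^2$ individuals:*

*a) a block of size $r\ge r_+$ fails to be cohesive with probability at most $e^{-cdr}$;*

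*b) with probability $1-o(1)$, each block of size $r\ge r_+$ has $R_j\ge r-h$, and the groups consist of exactly one subset of size $R_j$ from each block with $R_j\ge r_+$.*

*Proof.* Start from a block of size $r\ge r_+$. While the current set is not cohesive, delete the smaller part of a violating division. Fix an integer $h\ge0$, and stop if the total number $a$ of deleted individuals exceeds $h$.

In that case $a\le h+r/2$. The divisions used involve disjoint sets of pairs, at least $a(r-a)\ge ar/3$ pairs in all, and the average of $\ell_e$ over them is below $t$. There are at most $(2r)^a$ possible sequences of deleted sets. Hoeffding's inequality gives

$$\mathbb P(R_j<r-h)\le\sum_{a>h}(2r)^ae^{-cdar}\le e^{-c'(h+1)dr},$$

with $c'>0$ independent of $h$. Taking $h=0$ proves a). Since $dr\ge2L/D$, we can fix $h$ so that the bound is at most $k^{-2}$. This proves the first assertion of b).

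Call a set of size $s\ge r_+$ *mixed* if it meets at least two blocks, and every block containing more than $h$ of its members has size at most $s+h$. We show that, with probability $1-o(1)$, no mixed set is cohesive.

Suppose that its intersections with the blocks have sizes $s_1,s_2,\ldots$. It then contains $X=\sum s_i(s-s_i)/2$ non-matching pairs. If it is cohesive, adding the inequalities for the divisions that separate one intersection from the rest shows that their $\ell_e$ sum to at least $tX$. Since $\int e^\ell\,\mathrm dF_0=1$, this has probability at most $e^{-tX}$.

An intersection of size $s-v\ge\delta s>h$ can be chosen in at most $k(s+h)^{v+h}$ ways, and it contributes $v(s-v)/2$ to $X$. Each individual in a smaller intersection can be chosen in at most $kL^2$ ways, and contributes at least $(1-\delta)s/2$. The expected number of cohesive mixed sets of size $s$ is therefore at most $\sum_{i\ge1}z_s^i$, where

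$$z_s=kL^2e^{-t(1-\delta)s/2}+\sum_{1\le v\le(1-\delta)s}k(s+h)^{v+h}e^{-tv(s-v)/2}.$$

Put $s'=s/\{(1+\eta)m\}\ge1$. Then $t(1-\delta)s/2\ge(1+\eta/2)Ls'$, and $\log(s+h)=o(Ls')$ uniformly in $s$. A term with $v\le\delta s$ is at most $k^{1-\{1+\eta/2-o(1)\}vs'}$. A term with $v>\delta s$ is at most $k^{1-\{\delta-o(1)\}vs'}$, and here $v\to\infty$. Thus $z_s\le(s+1)k^{-\eta s'/3}$, and $\sum_{s\ge r_+}z_s\to0$.

Work on the two events just established. Suppose inductively that every block is either untouched or has at most $h$ members left. If the next group has size $s$, maximality implies that every untouched block has size at most $s+h$. The group is not mixed, so it lies in one untouched block $j$. It has size $R_j$ and leaves at most $h$ members behind. The procedure stops exactly when no untouched block has $R_j\ge r_+$. □

The small blocks, by contrast, leave almost no trace. Let $Q_s$ be the law under which the vectors of comparisons for different pairs are independent, each with distribution $(1-s)F_0^d+sF_1^d$.

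**LEMMA 5.** *Fix $\eta\in(0,1/4)$. Let $\sigma$ be a uniformly random partition of $N=k^{1+o(1)}$ individuals into blocks of prescribed sizes, all less than $r_-$. Let $U$ be its number of matching pairs, and put $s=U/\binom N2$. Then:*

*a) the law of the comparisons is at total variation distance $o(1)$ from $Q_s$;*

*b) any list of at most $k^{5/4}$ pairs computed from the comparisons contains at most $k^{9/10}$ matching pairs, with probability $1-o(1)$.*

*Proof.* Put $\epsilon=D/(5b)$. Let $\mathcal G_\sigma$ be the event that every subset $I$ of a block with $|I|\ge\epsilon m$ satisfies $\sum_{e\subset I}\ell_e\le(1+\eta)dD\binom{|I|}2$. By Hoeffding's inequality, it fails with probability at most $N2^me^{-cdm^2}=o(1)$, given $\sigma$.

Let $\Lambda_\sigma$ be the density of the comparisons given $\sigma$ with respect to $Q_s$, multiplied by the indicator of $\mathcal G_\sigma$. Let $\sigma'$ be an independent copy of $\sigma$, and put $W=|\sigma\cap\sigma'|$. We claim that

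$$\mathbb E_{\sigma,\sigma'}\Big\{\exp(Wk^{-1/2})\int\Lambda_\sigma\Lambda_{\sigma'}\,\mathrm dQ_s\Big\}\le1+o(1).\tag{A5}$$

We have $e^{\ell_e}\le e^{bd}=k^{o(1)}$, $s\le k^{-1+o(1)}$ and $sU\le m^2$. Put

$$\chi=\int(e^{\ell_e}-1)^2\,\mathrm dF_0^d,\qquad a_i=\int\frac{e^{i\ell_e}}{1+s(e^{\ell_e}-1)}\,\mathrm dF_0^d\quad(i=0,1,2),$$

where the numerator is $1$ for $i=0$. Expanding the denominator gives

$$a_0=1+s^2\chi+O(k^{-3+o(1)}),\quad a_1=1-s\chi+O(k^{-2+o(1)}),\quad a_2=1+\chi+O(k^{-1+o(1)}).$$

Hence $a_0^{\binom N2-2U}a_1^{2U}=e^{-\chi sU+o(1)}$.

Call the intersection of a block of $\sigma$ with a block of $\sigma'$ a *cell*. Of the restrictions in $\mathcal G_\sigma\cap\mathcal G_{\sigma'}$, keep only those on entire cells. The expression in braces in (A5) is then at most $e^{-\chi sU+o(1)}\prod_I\beta_{|I|}$, where the product is over cells and, with $\omega=\exp(k^{-1/2})a_0/a_1^2$,

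$$\beta_j=(\omega a_2)^{\binom j2}\quad(j<\epsilon m),\qquad\beta_j=\big(\omega a_1e^{(1+\eta)dD}\big)^{\binom j2}\quad(j\ge\epsilon m).$$

All $\beta_j$ are at least one. In the first range $\beta_j\le k^{\{1/5+o(1)\}(j-1)}$. In the second, $j\le(1-\eta)m$ gives $\beta_j\le k^{\{1-\eta^2+o(1)\}(j-1)}$.

Expand $\prod_I\{1+(\beta_{|I|}-1)\}$. Bound the result by the corresponding sum over all families of disjoint sets of size at least two, each contained in a block of both partitions. Let $U_j$ be the number of $j$-element subsets of blocks, so that $U_2=U$ and $j!\,U_j\le Nm^{j-1}$.

Given $\sigma$, there are at most $\prod U_j^{i_j}/i_j!$ families with $i_j$ sets of size $j$ contained in its blocks. Put $J=\sum ji_j\le N$. The probability that each set of such a family lies in a block of $\sigma'$ is at most

$$\frac{\prod_j(j!\,U_j)^{i_j}}{N(N-1)\cdots(N-J+1)}\le e^{J^2/N}\prod_j(j!\,U_j/N^j)^{i_j}.$$

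Let $t_j=(\beta_j-1)j!\,U_j^2/N^j$, and now let the $i_j$ be independent Poisson variables with means $t_j$. Splitting according to whether $J\le N^{1/3}$, we obtain

$$\mathbb E\prod_I\beta_{|I|}\le e^{\sum t_j}\,\mathbb E\big(e^{J^2/N}\mathbb I_{\{J\le N\}}\big)\le e^{\sum t_j}\big\{\exp(N^{-1/3})+\exp(-N^{1/3})\,\mathbb Ee^{2J}\big\}.$$

Here $t_2=\chi sU+o(1)\le k^{o(1)}$. For $j\ge3$, the bounds on $\beta_j$ and the fact that $m\to\infty$ give

$$e^{2j}t_j\le e^{2j}\beta_jN(m^2/N)^{j-1}\le k^{-1/2}.$$

Thus $\sum t_j=\chi sU+o(1)$ and $\log\mathbb Ee^{2J}\le k^{o(1)}$, which proves (A5).

Under $Q_s$, the function $\mathbb E_\sigma\Lambda_\sigma$ has mean $1-o(1)$ and second moment at most $1+o(1)$. This proves a). For a list $\hat\sigma$ as in b), the Cauchy–Schwarz inequality gives

$$\mathbb E\big(|\hat\sigma\cap\sigma|\,\mathbb I_{\mathcal G_\sigma}\big)=\int\sum_{e\in\hat\sigma}\mathbb E_\sigma\big(\Lambda_\sigma\mathbb I_{\{e\in\sigma\}}\big)\,\mathrm dQ_s\le k^{5/8}\Big\{\mathbb E_{\sigma,\sigma'}\Big(W\int\Lambda_\sigma\Lambda_{\sigma'}\,\mathrm dQ_s\Big)\Big\}^{1/2}.$$

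Since $W\le k^{1/2}\exp(Wk^{-1/2})$, this is $O(k^{7/8})$ by (A5). Markov's inequality proves b). □

*Proof of Theorem 1.* The risk is nonincreasing in $n$ and lies in $[0,1/2]$. It therefore suffices to prove convergence for $n=\lfloor\gamma n_k\rfloor$, with $\gamma\in(0,1)$ fixed. Then $n/k\asymp L/d^2\asymp m^2/L$. For $M>1$ write $e_M=(1-M^{-1/2})^2/2$.

*Upper bound.* Fix $M>1/\gamma$. Take $\eta$ and $S$ from Lemma 2, with $1+\epsilon<\gamma M$. Let $N$ be an independent Poisson variable with mean $n'=n-n^{2/3}$, and use only the first $N$ individuals. These are available with probability $1-o(1)$. Put $\lambda=n'/k$. The block sizes $N_j$ are independent Poisson variables with means $\theta_j=n'p_j\ge\lambda$, and $\sum\theta_j/\lambda=k$.

With $\kappa=1+1/M-e_M$, we have $|1/v-\kappa+v/M|\le e_M$ on $[1,M]$. Define

$$H_0(z)=\frac{\kappa z}\lambda-\frac{z^2}{M\lambda^2},\qquad H=1+(H_0-1)(1-S).$$

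Applying Lemma 2a) on $[\lambda,M\lambda]$ and Lemma 2b) beyond it gives

$$|H(\theta)-1|\le\{e_M+o(1)\}\,\theta/\lambda\qquad(\theta\ge\lambda).\tag{A6}$$

Write $H=\sum_r\psi(r)q_r$, by expanding $e^zH(z)$ in powers of $z$. Likewise $H_0=\sum_r\psi_0(r)q_r$, where $\psi_0(r)=\kappa r/\lambda-r(r-1)/(M\lambda^2)$. Since $H-H_0=S(1-H_0)$, the sequence $a=\psi-\psi_0$ vanishes for $r<r_+$. In particular $\psi(0)=0$.

By Lemma 2c), $|e^zH(z)|\le k^{1/2-c}e^{|z|}$. Cauchy's estimate on $|z|=r$ gives $|\psi(r)|\le3k^{1/2-c}r^{1/2}$. Hence $\sum_j\psi(N_j)$ has variance at most $9k^{1-2c}n=o(k^2)$. Together with (A6), this yields

$$\mathbb E\Big|\sum_j\psi(N_j)-K\Big|\le\{e_M+o(1)\}k.\tag{A7}$$

If $U$ is the number of matching pairs, then

$$\sum_j\psi(N_j)=\frac{\kappa N}\lambda-\frac{2U}{M\lambda^2}+\sum_ja(N_j).$$

It remains to estimate the last two terms from the comparisons.

Let $t$ be as in Lemma 4, and let $\alpha_i$ be the probability that $\ell_e\ge t$ under $F_i^d$. Then $\alpha_0\le e^{-t}\alpha_1$ and $1-\alpha_1\le e^{-cd}$, so $\alpha_1-\alpha_0\ge c$. Given the partition,

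$$\hat U=\sum_e\big(\mathbb I_{\{\ell_e\ge t\}}-\alpha_0\big)/(\alpha_1-\alpha_0)$$

has mean $U$ and variance at most $CN^2e^{-cd}$. Thus $\mathbb E|\hat U-U|/\lambda^2\le Ckd^2e^{-cd}/L=o(k)$.

The law of $R_j$ given $N_j=r$ is known and is supported on $\{0,\ldots,r\}$. Set $\tilde a(r)=0$ for $r<r_+$, and define the remaining values recursively by $\mathbb E\{\tilde a(R_j)\mid N_j=r\}=a(r)$. For $r\ge r_+$, Lemma 4a) gives $\mathbb P(R_j\ne r\mid N_j=r)\le e^{-cdr}\le1/3$. By induction,

$$|\tilde a(r)|\le3\max_{i\le r}|a(i)|\le Ck^{1/2-c}r^2 .$$

The conditional variance of $\tilde a(R_j)$ is therefore at most $Ck^{1-2c}r^4e^{-cdr}\le Ck^{1-2c}$. The $R_j$ are independent given the partition, so $\mathbb E|\sum_j\{\tilde a(R_j)-a(N_j)\}|=o(k)$.

Let $\hat K$ be the point of $[0,k]$ nearest to

$$\frac{\kappa N}\lambda-\frac{2\hat U}{M\lambda^2}+\sum_{\text{groups }I}\tilde a(|I|),$$

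and let $\hat K=0$ if $N>n$. By Lemma 4b), the last sum equals $\sum_j\tilde a(R_j)$ with probability $1-o(1)$. Hence (A7) gives $\mathbb E|\hat K-K|\le\{e_M+o(1)\}k$, uniformly on $\mathcal P_k$. Averaging over $N$ removes the randomization without increasing the risk. Letting $M\downarrow1/\gamma$ completes the upper bound.

*Lower bound.* Now put $\lambda=n/k$ and fix $M\in(1,1/\gamma)$. Let $\theta_i=(1+2\eta)\lambda M^{i/2}$ for $i=0,1,2$. For small fixed $\eta$, Lemma 3 applies to each $\theta_i$ and gives a measure $\mu_i$. The numbers

$$c_0=\frac{M^{1/2}}{1+M^{1/2}},\qquad c_1=-M^{-1/2},\qquad c_2=\frac1{M(1+M^{1/2})}$$

satisfy $\sum c_i\theta_i=\sum c_i\theta_i^2=0$ and $\sum c_i=2e_M$. Also $\int(\theta/\lambda)^2\,\mathrm d|\mu_i|\le L^Ce^{-cm}\to0$. Solving two linear equations gives $c_i'=c_i+o(1)$ such that the signed measure

$$\Delta=(1-\eta)\sum_ic_i'(\delta_{\theta_i}-\mu_i)$$

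integrates both $\theta$ and $\theta^2$ to zero.

Put $\Delta_r=\int q_r\,\mathrm d\Delta$. Since $\Delta$ is supported in $[0,L^2]$, the Poisson tail bound gives $\sum_{r>3L^2}r^2|\Delta_r|\le e^{-L^2}$. Lemma 3 and the two vanishing moments now give

$$\sum_{r\ge r_-}|\Delta_r|\le Ck^{-(1+\eta)/2},\qquad\Big|\sum_{r<r_-}r^i\Delta_r\Big|\le L^Ck^{-(1+\eta)/2}\quad(i=1,2).\tag{A8}$$

Let $G_0$ put mass $L^{-6}$ on each integer in $[r_--2,3L^2]$. These integers exceed $\lambda_1$, because $\lambda_1<(1-2\eta)m$. Let $G^\pm=\Delta^\pm+G_0$, where $\Delta^\pm$ are the positive and negative parts of $\Delta$. Both measures are supported in $[(1+2\eta)\lambda,3L^2]$, and

$$\int\theta\,\mathrm dG^\pm=\{(1-\eta)(1+2\eta)+o(1)\}\lambda,\qquad G^+(\mathbb R)-G^-(\mathbb R)=2(1-\eta)e_M+o(1).$$

Define two priors of the form (1) by letting $V_1,\ldots,V_K$ be the points of a Poisson process with intensity $kG^\pm$. The event $K=0$ has negligible probability. Given the points, sample a Poisson number of individuals with mean $\sum V_j$. By Chebyshev's inequality, under either prior and with probability $1-o(1)$, the population belongs to $\mathcal P_k$, at least $n$ individuals are sampled, and $K/k=G^\pm(\mathbb R)+o(1)$. We show that the two laws of this larger dataset are at total variation distance $o(1)$.

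The numbers $\Phi_r$ of blocks of size $r$ are independent Poisson variables with means $kf_r^\pm$, where $f_r^\pm=\int q_r\,\mathrm dG^\pm$. The measure $G_0$ ensures that $f_r^\pm\ge L^{-8}$ for $r_--2\le r\le3L^2$. By (A8), the squared Hellinger distance between the two laws of $(\Phi_r)_{r\ge r_-}$ is at most

$$k\sum_{r\ge r_-}\{(f_r^+)^{1/2}-(f_r^-)^{1/2}\}^2\le CL^8k^{-\eta}+ke^{-L^2}\to0 .$$

Next consider $N'=\sum_{r<r_-}r\Phi_r$, which is independent of $(\Phi_r)_{r\ge r_-}$. Its characteristic function at $\xi\in[-\pi,\pi]$ is $\exp\{k\sum_{r<r_-}f_r^\pm(e^{ir\xi}-1)\}$. The two consecutive terms $r=r_--2$ and $r=r_--1$ bound its modulus by $\exp(-ckL^{-8}\xi^2)$. For $|\xi|\le k^{-1/2}L^5$, a second-order expansion and (A8) show that the two exponents differ by at most $k^{-\eta/2+o(1)}$.

By Fourier inversion, the two probability mass functions of $N'$ differ uniformly by at most $k^{-(1+\eta)/2+o(1)}$. By Chebyshev's inequality, both give mass $1-o(1)$ to a set of $k^{1/2+o(1)}$ integers. Their total variation distance therefore tends to zero.

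Finally, let $U'=\sum_{r<r_-}\binom r2\Phi_r$ and $s=U'/\binom{N'}2$. The means and variances of $N'$ and $U'$ are $k^{1+o(1)}$. By (A8), there is a constant $\bar s=k^{-1+o(1)}$ such that, under both priors, $|s-\bar s|\le k^{-3/2+o(1)}$ with probability $1-o(1)$.

Condition on all block sizes and on the membership of the blocks of size at least $r_-$. By Lemma 5a), the law of the comparisons among the other $N'$ individuals is within $o(1)$ of $Q_s$. It is also within $o(1)$ of $Q_{\bar s}$, since the Kullback–Leibler divergence between $Q_s$ and $Q_{\bar s}$ is at most $N'^2(s-\bar s)^2k^{o(1)}=o(1)$. Up to an error $o(1)$, both datasets are thus generated from $N'$ and $(\Phi_r)_{r\ge r_-}$ by the same randomization. This proves the assertion about total variation.

The laws of the comparisons among the first $n$ individuals are therefore also at distance $o(1)$. For any $\hat K\in[0,k]$, the triangle inequality shows that its two average risks, restricted to $\mathcal P_k$, sum to at least $2(1-\eta)e_M-o(1)$. Hence $\liminf\mathcal R(n,k)\ge(1-\eta)e_M$. Let $\eta\downarrow0$ and then $M\uparrow1/\gamma$. □

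*Proof of Corollary 1.* If $\liminf n/n_k\ge1$, take a uniformly consistent estimator $\hat K$. The expectation of $\pi_n\{l:|l-\hat K|>\epsilon k/2\}$ equals $\mathbb P(|K-\hat K|>\epsilon k/2)$, which tends to zero. The triangle inequality gives the first assertion.

For the second, choose $\gamma<1$ with $n\le\gamma n_k$ for large $k$, and mix the two priors from the lower bound with equal weights. Their posterior weights tend to $1/2$ in probability, while they concentrate $K/k$ near two separated values. □

*Proof of Proposition 1.* Take $\eta=\epsilon/5$. The indicators of the matching pairs are pairwise independent, so their sum is asymptotic to $n^2/(2k)$ in probability. Given that a pair matches, the size of its block is two plus a binomial variable with parameters $n-2$ and $1/k$. Recall that $m\to\infty$.

In case a), it follows that the blocks of size at least $r_-$ contain a vanishing fraction of the matching pairs, and similarly of the individuals. Condition on these blocks, on all comparisons involving their members, and on the sizes of the other blocks. By Lemma 5b), with probability $1-o(1)$ the list contains at most $k^{9/10}=o(n^2/k)$ of the remaining matching pairs.

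In case b), the blocks of size at least $r_++h$ contain all but a vanishing fraction of the matching pairs. By Lemma 4b), the list of pairs lying within groups has the stated properties. □
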